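\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}

\begin{document}
\title{The Price of Polynomial Time in Bandit Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
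In fixed-confidence Bandit Clustering (BC), a learner adaptively samples $M$ arms in order to recover the single-linkage clustering of their $d$-dimensional means. Recent work seeks algorithms that are computationally efficient and also match the instance-dependent lower bound $T^*(\btheta)\log(1/\delta)$. We determine how far this goal can be met for Gaussian arms, when efficiency means polynomial running time and a polynomial lower-order term in the sample complexity. In every fixed dimension $d\ge2$, no efficient algorithm stays within a factor $M^{2/3-\eta}$ of the lower bound, for any $\eta>0$, unless $\NP=\RP$. This holds already for two clusters in the plane. The exponent $2/3$ is exact: we give an efficient algorithm, based on a minimum spanning forest, that is within a factor $O(M^{2/3})$ on every instance. The loss is purely computational. The factor $1$ is attainable in every dimension with unrestricted computation, and in polynomial time if and only if $d=1$ or $\NP=\RP$.
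\end{abstract}

\section{Introduction}
In Bandit Clustering (BC), each of $M$ arms produces noisy observations of an unknown vector. A learner picks one arm at a time and must eventually report a partition of the arms into $K$ clusters that is wrong with probability at most $\delta$. A change of measure shows that about $T^*(\btheta)\log(1/\delta)$ samples are necessary on the instance $\btheta$, where $T^*(\btheta)$ is defined by a max-min problem \cite{kaufmann,garivier}. When all arms of a cluster have the same distribution, asymptotically optimal algorithms are known \cite{yang,yavas}, and Thuot et al.\ \cite{thuot} show that the minimax problem has no computation-information gap. When the arms of a cluster may differ, the target is the single-linkage (SLINK) clustering of the parameters. Two clusters on the line were treated in \cite{katariya}, and the general case by Chandran, Reddy and Bhashyam \cite{atboc,ebc}.

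The algorithm ATBOC of \cite{atboc} solves the max-min problem after every sample. The algorithm EBC of \cite{ebc}, which is our starting point, replaces this by one gradient step. It is much faster in experiments with up to $20$ arms, and its stated asymptotic slope can be made arbitrarily close to $T^*(\btheta)$. However, EBC and its heuristic variant EBC-H still solve the inner minimization in every round. That is, they find the closest instance with a different clustering, and a cluster can break in exponentially many ways. The gap-based algorithms in \cite{atboc} are cheaper than ATBOC but are not shown to be optimal. So the question behind this line of work remains open: can a polynomial-time algorithm attain the lower bound, and if not, how close can it get?

Related hardness results are known in other models. Brukhim et al.\ \cite{brukhim} construct a class of reward functions on which bandit learning needs only two queries but is computationally hard. Boone and Maillard \cite{boone} show that the regret lower bound of a Markov decision process is hard to compute. In geometry, Chambers et al.\ \cite{chambers} study the connectivity of imprecise points. They prove hardness by reduction from planar 3-SAT when the points are placed favorably, and give approximations when they are placed adversarially. We know of no earlier computational lower bound for single-linkage BC, and of no polynomial-time algorithm shown to be within a factor $o(M)$ of the lower bound for $d\ge2$.

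We make the following contributions. 1) We prove that, for $d\ge2$, both $T^*(\btheta)$ and the inner minimization are NP-hard to approximate within $M^{2/3-\eta}$. 2) We deduce a lower bound on the \emph{sample complexity} of every polynomial-time algorithm, however it is designed: it loses a factor $M^{2/3-\eta}$ unless $\NP=\RP$. 3) We prove that a simple allocation read off a minimum spanning forest always costs $O(M^{2/3})T^*(\btheta)$, and turn it into a polynomial-time algorithm, Certified Bandit Clustering (CBC). Hence the exponent $2/3$ is exact. 4) We give a variant of CBC that loses no factor at all, and that runs in polynomial time if $d=1$ or $\NP=\RP$. Table~\ref{tab} summarizes the results.

The technical appendix contains all proofs.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & $d=1$ & fixed $d\ge2$\\ \hline
Unrestricted computation & $1$ & $1$\\ \hline
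Polynomial time, if $\NP=\RP$ & $1$ & $1$\\ \hline
Polynomial time, if $\NP\ne\RP$ & $1$ & $O(M^{2/3})$, and not $O(M^{2/3-\eta})$\\ \hline
\end{tabular}
\caption{Best achievable factor in front of $T^*(\btheta)\log(1/\delta)$, in the sense of Definition~\ref{def:comp}.}
\label{tab}
\end{table}

\section{Problem Setup}
Fix the dimension $d\ge1$. Constants in $O(\cdot)$ may depend on $d$. There are $M$ arms, and arm $m$ produces independent samples from $\mathcal N(\btheta_m,I_d)$ with unknown $\btheta_m\in\mathbb R^d$. The number of clusters $K$ is known, and $2\le K<M$.

Consider a partition of $[M]$ into $K$ blocks and a configuration $\blambda\in(\mathbb R^d)^M$. Two arms form a \emph{foreign pair} if they are in different blocks, and $\dout(\blambda)$ is the smallest distance within a foreign pair. A \emph{split} divides one block into two nonempty sets, and its \emph{width} is the smallest distance between these sets. Let $\din(\blambda)$ be the largest width of a split. Equivalently, $\din(\blambda)$ is the smallest hop length with which every block is connected.

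We call $\btheta$ an \emph{instance} if some partition has $\din(\btheta)<\dout(\btheta)$, which is the separation condition of \cite{atboc}. This partition is unique. It is the output $\cC(\btheta)$ of SLINK, which merges the two closest clusters until $K$ remain. Every configuration with distinct pairwise distances is an instance. The \emph{gap} and the \emph{size} of an instance are
\[
\Delta(\btheta)=\dout(\btheta)-\din(\btheta),\qquad
\sigma(\btheta)=M+\frac1{\Delta(\btheta)}+\max_m\|\btheta_m\|.
\]
For a configuration that is not an instance we put $\Delta=0$.

An algorithm chooses arms adaptively, stops after $\tau_\delta$ samples, and declares a partition. We write $L=\log(1/\delta)$ and take $L$ to be a positive integer. Rounding $L$ up only affects lower-order terms.

\begin{definition}
An algorithm is $\delta$-PC (probably correct) if, on every instance $\btheta$, it stops almost surely and declares $\cC(\btheta)$ with probability at least $1-\delta$.
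\end{definition}

\begin{definition}
A polynomial-time algorithm is a randomized Turing machine that receives $M,K,L$ and can read the binary digits of its observations, with the following property. For every $t$, its total work before it stops or requests sample $t+1$ is polynomial in $t$, $M$, $L$ and $\log(2+R_t)$, where $R_t$ is the largest norm of the first $t$ observations.
\end{definition}

\section{Lower bound}
Let $\Alt(\btheta)$ be the set of instances whose clustering differs from $\cC(\btheta)$, and let $\mathcal P_M$ be the probability simplex. For $\bw\in\mathbb R_+^M$ define
\[
\|\bx\|_{\bw}^2=\sum_m w_m\|\bx_m\|^2,\qquad
\psi(\bw,\btheta)=\inf_{\blambda\in\Alt(\btheta)}\tfrac12\|\blambda-\btheta\|_{\bw}^2,\qquad
T^*(\btheta)=\Big[\max_{\bw\in\mathcal P_M}\psi(\bw,\btheta)\Big]^{-1}.
\]
The maximum exists because $\psi(\cdot,\btheta)$ is upper semicontinuous. Every family of $\delta$-PC algorithms has $\liminf_{\delta\to0}\mathbb E_{\btheta}[\tau_\delta]/L\ge T^*(\btheta)$ \cite[Theorem 1]{ebc}. We measure algorithms against this bound.

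\begin{definition}\label{def:comp}
An algorithm is $\alpha(M)$-competitive if it is $\delta$-PC for every $L$, and there are constants $C$ and $\kappa<1$ such that, for all $M$, $L$ and all instances,
\begin{equation}\label{eq:comp}
\mathbb E_{\btheta}[\tau_\delta]\le\alpha(M)\,T^*(\btheta)\,L+C\sigma(\btheta)^C L^{\kappa}.
\end{equation}
\end{definition}

A $1$-competitive algorithm is thus asymptotically optimal, and its asymptotic regime begins once $L$ is polynomially large. Some control of the last term in \eqref{eq:comp} is needed for efficiency to have any meaning. Without it, an algorithm could draw exponentially many idle samples while it finishes an exponential computation, and the limit as $\delta\to0$ would not change.

Call $\bv\in\mathbb R_+^M$ a \emph{certificate} for $\btheta$ if $\psi(\bv,\btheta)\ge1$, and let $|\bv|=\sum_mv_m$ be its cost. By homogeneity, $T^*(\btheta)$ is the least cost of a certificate. With $\din$ and $\dout$ taken for the partition $\cC(\btheta)$, define
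\[
\cA(\btheta)=\{\blambda:\din(\blambda)\ge\dout(\blambda)\},\qquad
\gamma_m=\min_{m':\,(m,m')\text{ foreign}}\|\btheta_m-\btheta_{m'}\|-\din(\btheta).
\]

\begin{lemma}\label{lem:basic}
The closure of $\Alt(\btheta)$ is $\cA(\btheta)$. The constant vector with entries $32/\Delta^2$ is a certificate, and
\[
\frac1{\Delta^2}\le\frac12\sum_m\frac1{\gamma_m^2}\le T^*(\btheta)\le\frac{32M}{\Delta^2}.
\]
\end{lemma}

So an equal allocation loses at most a factor $32M$. The next two theorems show that a large part of this loss cannot be removed in polynomial time.

\begin{theorem}\label{thm:gap}
Fix $d\ge2$, $K\ge2$ and $\eta\in(0,2/3)$. From a 3-CNF formula $\varphi$ one can compute in polynomial time a rational instance $\btheta$ with $M\ge|\varphi|$ arms, a rational $\bw\in\mathcal P_M$, and rationals $T_0\ge1$ and $T_1\ge M^{2/3-\eta}T_0$, such that $\sigma(\btheta)$ and $T_1$ are polynomially bounded in $|\varphi|$ and:
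\begin{enumerate}
\item if $\varphi$ is unsatisfiable, then $T^*(\btheta)\le1/\psi(\bw,\btheta)\le T_0$;
\item if $\varphi$ is satisfiable, then $1/\psi(\bw,\btheta)\ge T^*(\btheta)\ge T_1$.
\end{enumerate}
\end{theorem}

The proof uses long straight rows of arms at unit spacing. If consecutive arms of a row always lie on opposite sides of a split, widening the split stretches the whole row, and its ends must move far. If the alternation is interrupted regularly, small local moves suffice. We arrange the rows so that some split avoids every long alternation exactly when $\varphi$ is satisfiable.

Theorem~\ref{thm:gap} shows that the function $\psi$, which EBC and EBC-H evaluate in every round, is NP-hard even to approximate. An algorithm need not evaluate $\psi$ or $T^*$, but avoiding them does not help.

\begin{theorem}\label{thm:hard}
Fix $d\ge2$, $K\ge2$ and $\eta>0$. Unless $\NP=\RP$, no polynomial-time algorithm is $O(M^{2/3-\eta})$-competitive.
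\end{theorem}

To prove Theorem~\ref{thm:hard}, we simulate the algorithm on the instance of Theorem~\ref{thm:gap} and decide satisfiability from its stopping time.

\begin{remark}
The reduction knows $\btheta$. So Theorem~\ref{thm:hard} also applies to algorithms that are handed a candidate instance, and that must be correct always but competitive only when the candidate is the truth. The obstacle is therefore in confirming the clustering, even when nothing needs to be estimated. The theorem also holds if the means are confined to a fixed compact set with nonempty interior, as in \cite{ebc}. It suffices to shrink the construction by a polynomial factor into a ball inside that set: removing alternatives can only decrease $T^*$, and the alternatives used in the satisfiable case remain available.
\end{remark}

\section{Certified Bandit Clustering Algorithm (CBC) and its performance analysis}
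CBC, given in Algorithm~\ref{alg}, works in phases. Each phase estimates the instance, obtains a certificate for the estimate, and tests the estimate on new samples. This explore-then-verify structure is classical \cite{kiefer,karnin,chen}. The new ingredient is the bound on the cost of the certificate in Theorem~\ref{thm:tree}.

\begin{definition}
An $\alpha$-planner receives a rational instance $\btheta$, an accuracy $\epsilon\le1/30$ with $1/\epsilon\in\mathbb N$, and $p\in(0,1)$. It returns a rational $\bv\in\mathbb R_+^M$ which, with probability at least $1-p$, is a certificate with $|\bv|\le(1+4\epsilon)\alpha(M)T^*(\btheta)$. It is efficient if its running time is polynomial in the bit length of $\btheta$, $1/\epsilon$ and $\log(1/p)$.
\end{definition}

\begin{algorithm}[h]
\caption{CBC}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $L$, $K$, and a planner. Set $\epsilon=1/(30\lceil L^{1/6}\rceil)$.
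\FOR{$j=1,2,\dots$}
\STATE Set $\zeta_j=\epsilon^22^{-j}/(8M)$ and $B_j=2(L+j)/(1-3\epsilon)^2+4Md/\epsilon^3$.
\STATE Draw $\lceil4Md/(\epsilon\zeta_j^2)\rceil$ new samples from every arm. Let $\hat\btheta$ be their means, rounded to rationals with error at most $\zeta_j/2$ per arm.
\IF{$\Delta(\hat\btheta)\ge2^{-j}$}
\STATE Obtain $\bv$ from the planner on input $(\hat\btheta,\ \epsilon,\ \epsilon3^{-L-j})$.
\STATE If $|\bv|>32M4^j$, reset $v_m=32\cdot4^j$ for all $m$.
\STATE Draw $n_m=\lfloor v_mB_j/2\rfloor+1$ new samples from each arm $m$, with mean $\bar\bX_m$.
\STATE Compute $Z=\sum_mn_m\|\bar\bX_m-\hat\btheta_m\|^2$ with additive error at most $1$.
\STATE If the computed value is at most $2\epsilon^2B_j$, \textbf{stop} and \textbf{output} $\cC(\hat\btheta)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Sampling rule:}
The test samples are allocated in proportion to the certificate (Line 8). Our main planner is the following \emph{forest planner}. Given $\btheta$, let $F$ be the union of minimum spanning trees of the clusters. An edge $e\in F$ of length $\ell_e$ has \emph{slack} $s_e=\dout(\btheta)-\ell_e\ge\Delta$. Let $\rho_m$ be the minimum of $\gamma_m$ and the slacks of the edges of $F$ at $m$. The planner returns rationals
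\[
v_m\in\big[32/\rho_m^2,\ 64/\rho_m^2\big],\qquad m\in[M].
\]
It is deterministic and efficient.

\begin{theorem}\label{thm:tree}
On every instance, the forest planner returns a certificate with $|\bv|\le3000\cdot5^d\,M^{2/3}\,T^*(\btheta)$.
\end{theorem}

The idea is as follows. If $n$ edges of $F$ have slack about $s$, the planner pays about $n/s^2$ for them. Deleting these edges leaves at least $n/2$ pieces with $O(M/n)$ arms each. Each such piece can be detached by a local dilation that moves arms by $O(sM/n)$, and these dilations overlap little. So $T^*$ is at least of order $\max\{1,n^3/M^2\}/s^2$. The resulting loss $\min\{n,M^2/n^2\}$ is largest at $n=M^{2/3}$.

\noindent\textbf{Stopping rule:}
CBC stops when the new samples agree with the estimate (Line 10). The test involves no search over alternatives.

\noindent\textbf{Declaration rule:}
CBC reports the SLINK clustering of the estimate that passed the test.

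\begin{theorem}\label{thm:cbc}
With an $\alpha$-planner, where $\alpha(M)=O(M)$, CBC is $\delta$-PC and
\[
\mathbb E_{\btheta}[\tau_\delta]\le\alpha(M)T^*(\btheta)L+O\big(\sigma(\btheta)^7L^{5/6}\big).
\]
It runs in polynomial time if the planner is efficient. In particular, CBC with the forest planner is a polynomial-time $O(M^{2/3})$-competitive algorithm.
\end{theorem}

Correctness follows from the triangle inequality and Gaussian concentration. The sample bound holds because a phase goes wrong with probability $O(\epsilon)$, and $T^*$ changes little between the estimate and the truth.

\section{Certified Bandit Clustering -- Optimal}
A $1$-planner can be built by projected subgradient ascent on $\psi(\cdot,\btheta)$, which is the step used by EBC (see also \cite{menard}). We show that polynomially many steps suffice, so its running time is decided by the inner minimization alone.

\begin{theorem}\label{thm:opt}
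For every $d$ there is a $1$-competitive algorithm. A polynomial-time $1$-competitive algorithm exists if and only if $d=1$ or $\NP=\RP$.
\end{theorem}

\begin{remark}
For scalar exponential families, \cite{atboc} already gives an asymptotically optimal algorithm and reduces the inner problem to a finite minimization. We treat $d=1$ to complete the classification under Definition~\ref{def:comp}. The first claim of Theorem~\ref{thm:opt} shows that the polynomial term in \eqref{eq:comp} is not by itself an obstacle, so the loss in Theorem~\ref{thm:hard} is caused by computation.
\end{remark}

\section{Conclusion}
In every fixed dimension $d\ge2$, polynomial time costs single-linkage BC a factor of $M^{2/3-o(1)}$ in samples unless $\NP=\RP$, and a spanning forest allocation never loses more than $O(M^{2/3})$. These are worst-case statements, and they are compatible with the good performance of EBC on the small instances reported in \cite{ebc}. The constant in Theorem~\ref{thm:tree} is exponential in $d$, and we leave open the correct exponent when $d$ grows with $M$.

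\begin{thebibliography}{99}
\bibitem{kaufmann} E. Kaufmann, O. Capp\'e, and A. Garivier, ``On the complexity of best-arm identification in multi-armed bandit models,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{garivier} A. Garivier and E. Kaufmann, ``Optimal best arm identification with fixed confidence,'' in \emph{Proc. COLT}, 2016.
\bibitem{yang} J. Yang, Z. Zhong, and V. Y. F. Tan, ``Optimal clustering with bandit feedback,'' \emph{J. Mach. Learn. Res.}, vol.~25, 2024.
\bibitem{yavas} R. C. Yavas, Y. Huang, V. Y. F. Tan, and J. Scarlett, ``A general framework for clustering and distribution matching with bandit feedback,'' arXiv:2409.05072.
\bibitem{thuot} V. Thuot, A. Carpentier, C. Giraud, and N. Verzelen, ``Active clustering with bandit feedback,'' arXiv:2406.11485.
\bibitem{katariya} S. Katariya, A. Tripathy, and R. Nowak, ``MaxGap bandit: Adaptive algorithms for approximate ranking,'' in \emph{Proc. NeurIPS}, 2019.
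\bibitem{atboc} G. D. Chandran, K. S. Reddy, and S. Bhashyam, ``Online clustering of data sequences with bandit information,'' arXiv:2501.11421.
\bibitem{ebc} G. D. Chandran, K. S. Reddy, and S. Bhashyam, ``Efficient clustering in stochastic bandits,'' arXiv:2601.09162.
\bibitem{brukhim} N. Brukhim, A. Pacchiano, M. Dud\'ik, and R. Schapire, ``On the hardness of bandit learning,'' arXiv:2506.14746.
\bibitem{boone} V. Boone and O.-A. Maillard, ``The regret lower bound for communicating Markov decision processes,'' arXiv:2501.13013.
\bibitem{chambers} E. Chambers et al., ``Connectivity graphs of uncertainty regions,'' arXiv:1009.3469.
\bibitem{kiefer} J. Kiefer and J. Sacks, ``Asymptotically optimum sequential inference and design,'' \emph{Ann. Math. Statist.}, vol.~34, 1963.
\bibitem{karnin} Z. Karnin, ``Verification based solution for structured MAB problems,'' in \emph{Proc. NeurIPS}, 2016.
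\bibitem{chen} L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang, ``Nearly optimal sampling algorithms for combinatorial pure exploration,'' in \emph{Proc. COLT}, 2017.
\bibitem{menard} P. M\'enard, ``Gradient ascent for active exploration in bandit problems,'' arXiv:1905.08165.
\bibitem{deberg} M. de Berg and A. Khosravi, ``Optimal binary space partitions for segments in the plane,'' \emph{Int. J. Comput. Geom. Appl.}, vol.~22, 2012.
\bibitem{ko} K.-I. Ko, ``Some observations on the probabilistic algorithms and NP-hard problems,'' \emph{Inform. Process. Lett.}, vol.~14, 1982.
\bibitem{zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{kozlov} M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, ``The polynomial solvability of convex quadratic programming,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~20, 1980.
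\end{thebibliography}

\newpage
\appendices
\begin{center}\Large\bfseries Technical Appendix\end{center}

When the instance is clear, we write $T^*$, $\Delta$, $\sigma$ and $\cA$ without an argument, and put $r=\dout(\btheta)$ and $r_0=\din(\btheta)$. We identify an arm with its mean. To move arms means to pass from $\btheta$ to a configuration $\blambda=\btheta+\bx$. Splits and foreign pairs always refer to the partition $\cC(\btheta)$.

\section{Proof of Lemma \ref{lem:basic}}
\begin{proof}
The set $\cA$ is closed and contains $\Alt(\btheta)$. If $\din(\blambda)>\dout(\blambda)$, a small perturbation that makes all distances distinct lies in $\Alt(\btheta)$. Suppose that $\din(\blambda)=\dout(\blambda)$. Take a widest split and a closest foreign pair $(a,b)$, named so that $b$ is outside the block being split. If the common value is positive, move $b$ slightly toward $a$. If it is zero, move the arms of that block slightly so that they become distinct, keeping $b$ on top of $a$. In both cases the inequality becomes strict. So $\cA$ is the closure of $\Alt(\btheta)$, and it may replace $\Alt(\btheta)$ in the definition of $\psi$.

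If every arm moves by less than $\Delta/4$, every distance changes by less than $\Delta/2$, and the result is outside $\cA$. Hence the constant vector $32/\Delta^2$ is a certificate.

Now fix $m$ and a nearest foreign arm $m'$, at distance $\ell=r_0+\gamma_m$. Put $\beta=1-r_0^2/\ell^2$ and move only arm $m$, to $\blambda_m=(1-\beta)\btheta_m+\beta\btheta_{m'}$. It moves by $(\ell^2-r_0^2)/\ell\le2\gamma_m$, and $\dout(\blambda)\le r_0^2/\ell\le r_0$. Consider a split $(S,S')$ that had width $r_0$. If it does not involve $m$, its width is unchanged. If, say, $m\in S$, then for every $i\in S'$,
\begin{align*}
\|\blambda_m-\btheta_i\|^2&=(1-\beta)\|\btheta_m-\btheta_i\|^2+\beta\|\btheta_{m'}-\btheta_i\|^2-\beta(1-\beta)\ell^2\\
&\ge r_0^2-\beta r_0^2=(r_0^2/\ell)^2 .
\end{align*}
In both cases $\din(\blambda)\ge r_0^2/\ell$, so $\blambda\in\cA$. Every certificate therefore has $v_m\ge1/(2\gamma_m^2)$ for all $m$. Finally, both arms of a closest foreign pair have $\gamma_m=\Delta$.
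\end{proof}

\section{Proof of Theorem \ref{thm:gap}}
The proof has three steps.
\begin{enumerate}
\item We show that a coloring problem on pixel maps is NP-hard (Lemma~\ref{lem:map}).
\item We turn a map into a BC instance, and show that $T^*$ is large if a coloring exists (Lemma~\ref{lem:yes}).
\item We give a cheap certificate if no coloring exists (Lemma~\ref{lem:no}).
\end{enumerate}

\begin{definition}
A marked map is a rectangle of labelled pixels, with at least two labels, in which the pixels of each label are connected through horizontal and vertical adjacency. The whole leftmost column has one label $P_0$. Some pixels outside the top and bottom rows are marked. A coloring gives one of two colors to each label. It is valid if every marked pixel has the color of the pixel directly above it or of the pixel directly below it.
\end{definition}

\begin{lemma}\label{lem:map}
From a 3-CNF formula one can compute in polynomial time a marked map that has a nonconstant valid coloring if and only if the formula is satisfiable.
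\end{lemma}

\begin{proof}
By de Berg and Khosravi \cite{deberg}, satisfiability remains NP-complete for formulas of the following form. Each clause has at most three literals, all positive or all negative. The formula comes with a crossing-free drawing in which the variables are disjoint segments of the horizontal axis. Each clause is a horizontal segment, above the axis if positive and below it if negative, joined to its variables by vertical legs. By duplicating legs we may assume that each clause has exactly three. By stretching the axes we may assume that the abscissae of legs and of segment endpoints are multiples of $10$, that clause heights are even integers, and that all coordinates are polynomially bounded.

\emph{Background.} Let $H$ be an integer exceeding all absolute heights. The columns of the map cover the drawing with a margin of $10$ on each side. For $|h|\le H$, \emph{corridor} $h$ consists of rows $4h-1,4h,4h+1$. For $-H-1\le h\le H$, row $4h+2$ is a \emph{wall} with label $P_{h\bmod2}$. As an exception, the entire leftmost column has label $P_0$ and the entire rightmost column has label $P_1$. This connects all walls with the same label.

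We describe the corridors $h\ge0$ and the positive clauses. The corridors $h<0$ and the negative clauses follow the same rules with up and down exchanged. In a given corridor, let $U$ and $U'$ be the labels of the upper and lower wall. We list the three pixels of a column from top to bottom, with a star for a mark. Unused columns are $(U,U,U)$. There are three building blocks.
\begin{itemize}
\item A \emph{bead} on the columns $[p,p']$, where $p'\ge p+2$, has a new label $x$. Its column $p+1$ is $(U,x^\star,U')$, and its other columns are $(x,x,x)$.
\item A \emph{gate} with output label $u$ sits between a bead $x$ ending at column $p-3$ and a bead $y$ starting at column $p$. Column $p-2$ is $(x,u^\star,y)$, and column $p-1$ is $(u,u,y)$.
\item A \emph{link} at column $p$ above corridor $h$ is a mark on the wall pixel $(p,4h+2)$.
\end{itemize}
Each variable becomes a bead on its segment in corridor $0$. For a positive clause at height $h$ with legs at $p_1<p_2<p_3$, we place:
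\begin{itemize}
\item in each corridor $1,\dots,h-1$, a bead on $[p_i,p_i+2]$ for $i=1,2,3$;
\item in corridor $h$, beads $x_1$ on $[p_1,p_2-3]$, $x_2$ on $[p_2,p_2+2]$ and $x_3$ on $[p_3,p_3+2]$, and a gate between $x_1$ and $x_2$ with a new output label $u$;
\item in corridor $h+1$, beads $y_1$ on $[p_2-1,p_3-3]$ and $y_2$ on $[p_3,p_3+2]$, and a gate between them whose output label is that of the upper wall of this corridor;
\item links at $p_1,p_2,p_3$ above each corridor $0,\dots,h-1$, and links at $p_2-1$ and $p_3$ above corridor $h$.
\end{itemize}
The last two links join $u$ to $y_1$ and $x_3$ to $y_2$. Since the drawing has no crossings and the heights are even, objects of different clauses do not overlap. Each new label is connected. Each corridor pixel labelled $P_0$ or $P_1$ is connected to a wall with that label. So we have a marked map of polynomial size.

\emph{From a coloring to an assignment.} Take a valid coloring. If $P_0$ and $P_1$ have the same color, the marks force first all beads and then all gate outputs to have that color. So in a nonconstant valid coloring, $P_0$ and $P_1$ differ. Say that a label in a corridor points \emph{up} if it has the color of the upper wall, and \emph{down} otherwise. The marks in beads now impose nothing. A gate requires that its output point the same way as at least one input. A link forbids exactly one pattern: the upper label points up while the lower label points down.

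Set a variable to true if its bead points up. The output of the last gate of a positive clause points up, so $y_1$ or $y_2$ does. Then $u$ or $x_3$ points up, and hence some $x_i$ does. Following the links down that leg, its variable is true. Symmetrically, each negative clause contains a false variable.

\emph{From an assignment to a coloring.} Color $P_0$ and $P_1$ differently, and let exactly the true variables point up. Let all beads on a leg, including $x_i$, point the same way as the variable. In a positive clause, let $u$ point up exactly when $x_1$ or $x_2$ does, and let $y_1$ and $y_2$ point as $u$ and $x_3$ do. All links and the first gate are satisfied. The last gate is satisfied because the clause is. Negative clauses are symmetric.
\end{proof}

\noindent\textbf{The instance.}
Let the map for $\varphi$ have $q$ pixels, and put
\[
D=(1000\,qK|\varphi|)^{\lceil1/\eta\rceil},\qquad\Delta=D^{-3}.
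\]
Replace each pixel by a \emph{tile} of $3$ rows and $4D+1$ columns, numbered $0,\dots,4D$. The tile of an unmarked pixel carries its label throughout. For a marked pixel with label $B$, upper neighbor $A$ and lower neighbor $C$, the tile is
\begin{equation}\label{eq:tile}
\begin{array}{c|cccc|c|cccc}
B&A&B&B&B&\cdots&A&B&B&B\\
B&A&B&C&B&\cdots&A&B&C&B\\
B&B&B&C&B&\cdots&B&B&C&B
\end{array}
\end{equation}
with the group of four columns repeated $D$ times.

All labels stay connected. In \eqref{eq:tile}, the even columns are entirely $B$, and each odd column has a $B$ joining its two neighbors. Adjacent tiles with the same label meet through their first or last columns. The $A$ pixels lie in columns $1\bmod4$, where the bottom row of every tile carries that tile's own label, so they attach to the tile above. The $C$ pixels lie in columns $3\bmod4$, where the same is true of the top row, so they attach to the tile below.

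Stack $D^2$ copies of this enlarged map vertically, with one empty row between consecutive copies. All copies share the label $P_0$, and their other labels are distinct. Add a pixel labelled $P_0$ in the leftmost column of every empty row, and one more, called $a$, directly above the top of that column.

Regard pixels as points of $\mathbb Z^2\subset\mathbb R^d$. Place an arm at every pixel, and an arm at the midpoint of every two adjacent pixels with equal labels. These arms inherit the labels and form the \emph{main cluster}. Add an arm $b$ at distance $1+\Delta$ directly above $a$, and $K-2$ more arms above $b$ at spacing $2$. Two facts about the main cluster will be used.
\begin{itemize}
\item[(G1)] The arms of each label are connected by hops of length $1/2$.
\item[(G2)] Two arms with different labels either differ by a horizontal or vertical unit vector, or are at distance at least $\sqrt5/2$.
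\end{itemize}
For (G2), all arms lie in $(\frac12\mathbb Z)^2$ and have an integer coordinate. The only possible distances below $\sqrt5/2$ are $1/2$, $1/\sqrt2$ and $1$. The first occurs only between a pixel and an incident midpoint, and the second only between two midpoints incident to a common pixel. In both cases the labels agree.

The main cluster is connected by unit hops and has at least two labels. So $\btheta$ is an instance whose clusters are the main cluster and $K-1$ singletons, with $\din=1$ and $\dout=1+\Delta$. Every foreign pair other than $(a,b)$ is at distance at least $3/2$. A tile has at most $15D$ pixels, and there are at most three arms per pixel, so
\begin{equation}\label{eq:M}
D^3\le M\le3D^2(15qD+1)+K\le50qD^3 .
\end{equation}

\begin{lemma}\label{lem:yes}
If the map has a nonconstant valid coloring, then $T^*(\btheta)\ge D^2/(50\Delta^2)$.
\end{lemma}

\begin{proof}
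Apply the coloring to one copy, and give the rest of the main cluster the color of $P_0$. This defines a split. For $\be\in\{\be_1,\be_2\}$, an $\be$-\emph{run} is a maximal sequence of arms of the main cluster at positions $z,z+\be,z+2\be,\dots$ with alternating colors. Each arm of the main cluster lies in exactly one run of each direction. Runs with more than one arm lie within the chosen copy.

We claim that every run has at most $8$ arms. Any nine consecutive pixels in a row of the copy contain, within one tile, one of the words
\[
BBBBB,\qquad BABBB,\qquad BABCB,\qquad BBBCB .
\]
Each word has two neighbors of equal color. For the third word this is exactly the validity of the coloring. Any five consecutive pixels in a column contain a full column of a tile, which is $BBB$, $AAB$ or $BCC$. This proves the claim for runs of pixels. In a run of two or more midpoints, the underlying grid edges are perpendicular to $\be$, since otherwise consecutive ones would share a pixel and hence a label. Shifting such a run by half a unit along these edges gives an alternating sequence of pixels of the same length. The claim follows.

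Number the arms of each $\be$-run $k=0,1,\dots$, and move arm $k$ by $k\Delta\be$. Do this for both directions and add the two moves. Each arm has $\|\bx_m\|^2\le98\Delta^2$. Two arms of different colors at distance $1$ are consecutive in a run, so they now differ by $1+\Delta$ in one coordinate. By (G2), all other pairs of different colors end at distance at least $\sqrt5/2-20\Delta>1+\Delta$. The arms $a$ and $b$ do not move. So the new configuration lies in $\cA$.

Only arms of the chosen copy moved. Hence every certificate puts total weight at least $1/(49\Delta^2)$ on each of the $D^2$ disjoint copies.
\end{proof}

\begin{lemma}\label{lem:no}
Let $v_m=16/\Delta+32/\Delta^2$ for $m\in\{a,b\}$, and $v_m=16/\Delta$ otherwise. If the map has no nonconstant valid coloring, then $\bv$ is a certificate.
\end{lemma}

\begin{proof}
Suppose that $\blambda=\btheta+\bx\in\cA$ and $\frac12\|\bx\|_{\bv}^2<1$. Then
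\begin{equation}\label{eq:small}
\|\bx_a\|<\Delta/4,\qquad\|\bx_b\|<\Delta/4,\qquad\sum_m\|\bx_m\|^2<\Delta/8 .
\end{equation}
In particular, every arm moves by less than $1/40$, and $\dout(\blambda)\ge1+\Delta/2$. So some split of the main cluster has width at least $1+\Delta/2$ in $\blambda$. By (G1), it keeps each label on one side. Some label is separated from $P_0$, so the split induces a nonconstant coloring of some copy.

This coloring is not valid. Hence in some tile \eqref{eq:tile}, $B$ is separated from both $A$ and $C$. Number the pixels of the middle row of that tile $0,\dots,4D$. Consecutive ones are on opposite sides of the split. Let $\xi_i$ be the first coordinate of the displacement $\bx_i$ of pixel $i$. By \eqref{eq:small},
\[
1+\Delta\le\|\be_1+\bx_{i+1}-\bx_i\|^2=1+2(\xi_{i+1}-\xi_i)+\|\bx_{i+1}-\bx_i\|^2\le1+2(\xi_{i+1}-\xi_i)+\Delta/4 .
\]
Thus $\xi_{i+1}-\xi_i\ge\Delta/4$, and so $\xi_{i+2D}-\xi_i\ge D\Delta/2$. It follows that
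\[
\sum_m\|\bx_m\|^2\ge\sum_{i=0}^{2D-1}(\xi_i^2+\xi_{i+2D}^2)\ge2D\cdot\frac{D^2\Delta^2}8=\frac\Delta4,
\]
which contradicts \eqref{eq:small}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:gap}}
\begin{proof}
Take $\bv$ from Lemma~\ref{lem:no}, and put $\bw=\bv/|\bv|$, $T_0=900q/\Delta^2$ and $T_1=D^2/(50\Delta^2)$. By \eqref{eq:M}, $|\bv|\le(800q+64)/\Delta^2\le T_0$. The two cases follow from Lemmas~\ref{lem:map}, \ref{lem:yes} and \ref{lem:no}. Since $D^{3\eta}\ge10^9q^3$,
\[
M^{2/3-\eta}\le(50q)^{2/3}D^{2-3\eta}\le\frac{D^2}{45000\,q}=\frac{T_1}{T_0}.
\]
For fixed $\eta$ and $K$, the number $D$ is polynomial in $|\varphi|$. Hence so are $\sigma(\btheta)$, $T_1$ and the construction time.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}
\begin{proof}
We may assume $\eta<2/3$. Suppose that a polynomial-time algorithm satisfies \eqref{eq:comp} with $\alpha(M)=O(M^{2/3-\eta})$. Given $\varphi$, apply Theorem~\ref{thm:gap} with $\eta/2$. Since $M\ge|\varphi|$, all sufficiently long formulas satisfy $\alpha(M)T_0+1\le T_1/100$. Choose an integer $L\ge10$, polynomial in $|\varphi|$, with $C\sigma^CL^\kappa\le L$. Put $t_0=\lfloor T_1L/10\rfloor$.

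If $\varphi$ is unsatisfiable, then $\mathbb E_{\btheta}[\tau_\delta]\le T_1L/100$. Markov's inequality gives $\mathbb P_{\btheta}[\tau_\delta\le t_0]\ge0.9$.

Suppose that $\varphi$ is satisfiable. Let $E$ be the event that the algorithm stops by time $t_0$ and declares $\cC(\btheta)$. Let $N_m$ be the expected number of samples from arm $m$ under $\btheta$ up to time $\min\{\tau_\delta,t_0\}$. For every $\blambda\in\Alt(\btheta)$ we have $\mathbb P_{\blambda}[E]\le\delta$. The change-of-measure inequality \cite[Lemma 1]{kaufmann}, applied at this bounded stopping time, gives
\[
\tfrac12\sum_mN_m\|\blambda_m-\btheta_m\|^2\ \ge\ \mathrm{KL}\big(\mathbb P_{\btheta}[E],\mathbb P_{\blambda}[E]\big)\ \ge\ \mathbb P_{\btheta}[E]\,L-\log2,
\]
where $\mathrm{KL}$ is the binary relative entropy. Since $\sum_mN_m\le t_0$, the infimum of the left side over $\blambda$ is at most $t_0/T^*\le L/10$. Therefore
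\[
\mathbb P_{\btheta}[\tau_\delta\le t_0]\le\delta+\mathbb P_{\btheta}[E]\le e^{-10}+\frac1{10}+\frac{\log2}{10}<0.2 .
\]

It remains to simulate $t_0$ rounds. With probability $1-o(1)$, all observations have norm at most $\sigma+t_0$, and we abort otherwise. The algorithm then runs for polynomial time, so it reads polynomially many digits. These digits can be sampled in polynomial time with total variation error $o(1)$ by numerically inverting the Gaussian distribution function. Declaring $\varphi$ unsatisfiable exactly when the algorithm stops by time $t_0$ is thus a bounded-error polynomial-time test. Hence $\NP\subseteq\mathsf{BPP}$, which implies $\NP=\RP$ \cite{ko}.
\end{proof}

\section{Proof of Theorem \ref{thm:tree}}
We proceed in three steps.
\begin{enumerate}
\item We bound $T^*$ from below using many ways of breaking a cluster that overlap little (Lemma~\ref{lem:pack}).
\item We control the edges of small slack by local dilations (Lemma~\ref{lem:smallslack}).
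\item We control the edges of large slack by isolating single arms (Lemma~\ref{lem:largeslack}).
\end{enumerate}

An \emph{opening} of size $h$ moves only arms of one cluster, each by at most $h$, and gives some split of that cluster width at least $r$. One example is the \emph{hole} at an arm $c$ of a non-singleton cluster. It pushes every other arm of that cluster within distance $r$ of $c$ radially to distance $r$, in any direction if the arm coincides with $c$. This is an opening of size $r$.

Put $\nu=9^d$. By comparing volumes, a ball of radius $2r$ contains at most $\nu$ points with pairwise distances at least $r/2$.

\begin{lemma}\label{lem:pack}
If there are $J$ openings of size $h$ and each arm is moved by at most $\mu$ of them, then $T^*\ge J/(\mu h^2)$.
\end{lemma}
\begin{proof}
Fix a foreign pair at distance $r$. Each opening moves at most one of its two arms. If it moves one, translate the other by the same vector. The other arm is in a different cluster, so the split is unaffected and the result lies in $\cA$. Each arm is now moved in at most $2\mu$ of the $J$ configurations. Adding their $J$ constraints on a certificate $\bv$ gives $J\le\frac12\cdot2\mu h^2|\bv|$.
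\end{proof}

\begin{lemma}\label{lem:smallslack}
$\sum_{e\in F:\,s_e\le r/2}s_e^{-2}\le14\nu^{1/3}M^{2/3}T^*$.
\end{lemma}
\begin{proof}
Fix $0<s\le r/2$, and suppose that $n\ge1$ edges of $F$ have slack at most $s$. Delete them, and call the resulting components \emph{pieces}. No edge on the path between two arms in a minimum spanning tree is longer than the distance between those arms. So distinct pieces are at distance at least $r-s\ge r/2$. At least $n$ pieces are proper subsets of their clusters. At least $n/2$ of these have at most $k=2M/n$ arms, and $k\ge2$.

For each such piece $P$ we construct an opening of size $h=4sk$ that moves only arms within distance $2r$ of $P$. Fix $c\in P$. If $h>r$, use the hole at $c$. Otherwise let $N$ be the set of arms of the same cluster within distance $2r$ of $P$, including $P$, and dilate it about $c$:
\[
\blambda_m=\btheta_c+\frac r{r-s}(\btheta_m-\btheta_c),\qquad m\in N .
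\]
The diameter of $P$ is at most $kr$, so each arm moves by at most $\frac s{r-s}(k+2)r\le2s(k+2)\le h$. The arms of $N\setminus P$ end at distance at least $\frac r{r-s}(r-s)=r$ from $P$. The remaining arms of the cluster do not move, and end at distance at least $2r-h\ge r$ from $P$. So this is an opening.

An arm is within distance $2r$ of at most $\nu$ pieces. Lemma~\ref{lem:pack} gives
\[
T^*\ge\frac{n/2}{\nu(4sk)^2}=\frac{n^3}{128\,\nu M^2s^2},\qquad\text{that is,}\qquad n\le(128\,\nu M^2s^2T^*)^{1/3}.
\]
Group the edges with $s_e\le r/2$ according to $s_e\in[2^i\Delta,2^{i+1}\Delta)$ for $i\ge0$, and apply this bound with $s=\min\{2^{i+1}\Delta,r/2\}$. We obtain
\[
\sum_{e:\,s_e\le r/2}\frac1{s_e^2}\le\sum_{i\ge0}\frac{8(\nu M^24^i\Delta^2T^*)^{1/3}}{4^i\Delta^2}\le14\,(\nu M^2T^*)^{1/3}\Delta^{-4/3}.
\]
By Lemma~\ref{lem:basic}, $\Delta^{-4/3}\le(T^*)^{2/3}$, which completes the proof.
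\end{proof}

\begin{lemma}\label{lem:largeslack}
$\sum_{e\in F:\,s_e>r/2}s_e^{-2}\le7\nu^{2/3}M^{2/3}T^*$.
\end{lemma}
\begin{proof}
Let $V$ be the set of arms in non-singleton clusters. Let $Q\subseteq V$ be a maximal set with pairwise distances at least $r/2$. Applying Lemma~\ref{lem:pack} to the holes at the arms of $Q$ gives $T^*\ge|Q|/(\nu r^2)$.

Join two arms if their distance is less than $r$. The components of this graph are the clusters. Assign to each arm of $V$ a member of $Q$ at distance less than $r/2$. Arms with the same representative are adjacent, so a shortest path has at most $2|Q|$ vertices. Hence every cluster has diameter at most $(2|Q|-1)r$. Moving a single arm of $V$ by $2|Q|r$ is therefore an opening. Lemma~\ref{lem:pack} with $\mu=1$ gives $T^*\ge|V|/(4|Q|^2r^2)$.

Multiplying this bound by the square of the first gives $(T^*)^3\ge|V|/(4\nu^2r^6)$. The forest has fewer than $|V|$ edges, so the sum in the lemma is at most $4|V|/r^2\le4(4\nu^2)^{1/3}|V|^{2/3}T^*$.
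\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:tree}}
\begin{proof}
Suppose that $\frac12\|\bx\|_{\bv}^2<1$, so that $\|\bx_m\|<\rho_m/4$ for all $m$. After the move, an edge $e\in F$ has length less than $\ell_e+s_e/2=r-s_e/2\le(r+r_0)/2$. A foreign pair $(m,m')$ at distance $\ell\ge r$ has $\gamma_m,\gamma_{m'}\le\ell-r_0$. So it ends at distance greater than $\ell-(\ell-r_0)/2\ge(r+r_0)/2$. Thus $\btheta+\bx\notin\cA$, and $\bv$ is a certificate. By Lemmas~\ref{lem:basic}, \ref{lem:smallslack} and \ref{lem:largeslack}, and since $\nu^{2/3}\le5^d$,
\[
|\bv|\le64\sum_m\gamma_m^{-2}+128\sum_{e\in F}s_e^{-2}\le128\,T^*+128\cdot21\cdot5^dM^{2/3}T^*\le3000\cdot5^dM^{2/3}T^*.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:cbc}}
\begin{proof}
Write $\|\cdot\|_n$ for the weighted norm with the weights $n_m$ of Line 8. Given everything before that line, $\|\bar\bX-\btheta\|_n$ is the norm of a standard Gaussian vector in $\mathbb R^{Md}$. By Gaussian concentration,
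\begin{equation}\label{eq:chi}
\mathbb P\big[\|\bar\bX-\btheta\|_n\ge\sqrt{Md}+\sqrt{2y}\big]\le e^{-y},\qquad y\ge0 .
\end{equation}
By Lemma~\ref{lem:basic}, the constant vector in Line 7 is a certificate for $\hat\btheta$. So that line preserves the guarantee of the planner, and it ensures that
\begin{equation}\label{eq:cap}
\sum_mn_m\le16M4^jB_j+M .
\end{equation}

\emph{Error probability.} Suppose that in phase $j$ the planner succeeds, $\cC(\hat\btheta)\ne\cC(\btheta)$, and the test accepts. Then $\btheta\in\Alt(\hat\btheta)$, so $\|\btheta-\hat\btheta\|_n^2\ge B_j$. Also $Z\le2\epsilon^2B_j+1\le4\epsilon^2B_j$. Hence
\[
\|\bar\bX-\btheta\|_n\ge(1-3\epsilon)\sqrt{B_j}+\epsilon\sqrt{B_j}\ge\sqrt{2(L+j)}+\sqrt{Md}.
\]
By \eqref{eq:chi}, the total error probability is at most $\sum_{j\ge1}(e^{-L-j}+\epsilon3^{-L-j})<\delta$.

\emph{Bad phases.} Call the estimate of phase $j$ \emph{accurate} if $\max_m\|\hat\btheta_m-\btheta_m\|\le\zeta_j$. Call the phase \emph{bad} if the estimate is inaccurate, or the planner fails, or the test is run and rejects. By Markov's inequality and a union bound, the estimate is inaccurate with probability at most $\epsilon$. If it is accurate and the test is run, \eqref{eq:cap} gives
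\[
\mathbb E[Z\mid\hat\btheta,\bv]\le Md+\zeta_j^2\sum_mn_m\le Md+1+\epsilon^4B_j\le\epsilon^3B_j .
\]
Rejection implies $Z>\epsilon^2B_j$, so it then has probability at most $\epsilon$. Thus a phase that is reached is bad with conditional probability at most $3\epsilon\le1/10$.

Let $J$ be the last phase, and let $j_0$ be the least $j\ge1$ with $2^{-j}\le\Delta(\btheta)/2$. For $j\ge j_0$, an accurate estimate has $\Delta(\hat\btheta)\ge\Delta(\btheta)-4\zeta_j\ge2^{-j}$, so the test is run. Therefore $\mathbb P[J\ge j_0+i]\le10^{-i}$. In particular, CBC stops almost surely and is $\delta$-PC. Moreover,
\begin{equation}\label{eq:S}
\mathbb E[J]\le\sum_j\mathbb P[J\ge j]\,j4^j=O(j_04^{j_0})=O(\sigma^3).
\end{equation}

\emph{Stability of $T^*$.} Suppose that the estimate is accurate and the test is run. Then $\zeta_j<\Delta(\hat\btheta)/4$, so $\btheta$ and $\hat\btheta$ have the same clustering and the same alternatives. For $\bw\in\mathcal P_M$, the quantity $\sqrt{2\psi(\bw,\cdot)}$ is the distance to this common set in the seminorm $\|\cdot\|_{\bw}$. Hence
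\[
\sqrt{2/T^*(\btheta)}\le\sqrt{2/T^*(\hat\btheta)}+\zeta_j .
\]
By Lemma~\ref{lem:basic}, $\sqrt{2/T^*(\hat\btheta)}\ge2^{-j}/(4\sqrt M)\ge\zeta_j/\epsilon$. Thus $T^*(\hat\btheta)\le(1+\epsilon)^2T^*(\btheta)$.

\emph{Sample count.} We have $B_j\le2L+O(\epsilon L+j+M\epsilon^{-3})$. By \eqref{eq:S}, Line 4 uses $O(M^4\sigma^3\epsilon^{-5})$ samples in expectation. By \eqref{eq:cap} and \eqref{eq:S}, the expected number of test samples in bad phases is at most
\[
3\epsilon\sum_j\mathbb P[J\ge j]\,(16M4^jB_j+M)=O\big(M^2\sigma^3(\epsilon L+\epsilon^{-2})\big).
\]
At most one test is run in a phase that is not bad, since such a test accepts. It uses at most
\[
\tfrac12(1+4\epsilon)(1+\epsilon)^2\alpha(M)T^*(\btheta)B_J+M
\]
samples. Since $\alpha(M)T^*(\btheta)=O(\sigma^4)$, the three contributions add up to
\[
\mathbb E[\tau_\delta]\le\alpha(M)T^*(\btheta)L+O\big(\sigma^7(\epsilon L+\epsilon^{-5})\big).
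\]
The choice of $\epsilon$ gives the stated bound.

\emph{Running time.} The phase index is at most one more than the number of samples drawn, and all numbers have polynomial bit length. Line 5 needs a minimum spanning tree and one comparison of a difference of two square roots with a rational, which can be made exactly by squaring. Everything else outside the planner is arithmetic to polynomial precision. The last claim of the theorem now follows from Theorem~\ref{thm:tree}.
\end{proof}

\section{Proof of Theorem \ref{thm:opt}}
We first reduce planning to the inner minimization (Lemma~\ref{lem:ascent}), and then solve the inner minimization (Lemma~\ref{lem:inner}).

Let $W=\{\bw\in\mathcal P_M:w_m\ge\epsilon/M\text{ for all }m\}$. An \emph{inner solver} receives a rational instance $\btheta$, the accuracy $\epsilon$, and a rational $\bw\in W$. It returns a rational $\blambda\in\cA$ with $\frac12\|\blambda-\btheta\|_{\bw}^2\le(1+\epsilon)\psi(\bw,\btheta)$. An exact real minimizer exists, because $\cA$ is closed and $\bw$ is positive.

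\begin{lemma}\label{lem:ascent}
There is a $1$-planner that calls an inner solver $O(M^4/\epsilon^4)$ times and otherwise runs in polynomial time.
\end{lemma}
\begin{proof}
We use the argument of \cite{zinkevich}. Choose a rational $\xi\in[\epsilon\Delta^2/(128M),\epsilon\Delta^2/(64M)]$. By Lemma~\ref{lem:basic}, $\xi\le\epsilon/(2T^*)$. Put $G=300M^2\xi/\epsilon^2$ and $n=(G/\xi)^2$. Start from the uniform vector $\bw_1$. At step $t\le n$, call the solver at $\bw_t$, and let $\bg_t$ have the entries $\frac12\|\blambda_m-\btheta_m\|^2$. Round these up to multiples of $\xi$ to obtain $\tilde\bg_t$. Let $\bw_{t+1}$ be the Euclidean projection of $\bw_t+(\xi/G^2)\tilde\bg_t$ onto $W$.

Since $\psi(\bw_t,\btheta)\le1/T^*\le\Delta^2$, we have
\[
\|\tilde\bg_t\|\le(M/\epsilon)\langle\bw_t,\bg_t\rangle+M\xi\le2M\Delta^2/\epsilon+M\xi\le G .
\]
For any $\bw\in W$, projection does not increase the distance to $\bw$, so
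\[
\langle\bw-\bw_t,\tilde\bg_t\rangle\le\frac{G^2}{2\xi}\big(\|\bw_t-\bw\|^2-\|\bw_{t+1}-\bw\|^2\big)+\frac\xi2 .
\]
The average of the right side over $t\le n$ is at most $3\xi/2$. Take $\bw=(1-\epsilon)\bw^*+\epsilon\bw_1$, where $\bw^*$ maximizes $\psi(\cdot,\btheta)$. Then $\langle\bw,\tilde\bg_t\rangle\ge(1-\epsilon)/T^*$ for all $t$. So the step $t$ that maximizes $\langle\bw_t,\bg_t\rangle$ satisfies
\[
\langle\bw_t,\bg_t\rangle\ge\frac{1-\epsilon}{T^*}-\frac{5\xi}2\ge\frac{1-9\epsilon/4}{T^*}.
\]
Return $\bv=(1+\epsilon)\bw_t/\langle\bw_t,\bg_t\rangle$. The guarantee of the solver makes $\bv$ a certificate, and $|\bv|\le(1+4\epsilon)T^*$.

Each projection subtracts a common number from all entries and truncates them at $\epsilon/M$. This multiplies the common denominator by at most $M$. All increments are integer multiples of $\xi^2/G^2$, so bit lengths stay polynomial.
\end{proof}

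\begin{lemma}\label{lem:inner}
For $d=1$ there is a polynomial-time inner solver. For every $d$ there is an inner solver that runs in polynomial time with an $\NP$ oracle.
\end{lemma}
\begin{proof}
Let $\blambda$ be an exact minimizer. Take a widest split $(S,S')$ and a closest foreign pair $(a,b)$ of $\blambda$, with $b\notin S\cup S'$.

Let $d=1$. A widest split can be chosen at a largest gap between consecutive points of a block. So there are $y\le y'$ with $\lambda_m\le y$ on $S$, $\lambda_m\ge y'$ on $S'$, and $y'-y\ge|\lambda_a-\lambda_b|$. Keep $a$, one arm of $S$, and one arm of $S'$ as they are. Reassign every other arm $m$ of the block to $S$ if $\theta_m\le(y+y')/2$, and to $S'$ otherwise. Place it at the point of the corresponding half-line that is nearest to $\theta_m$. The cost does not increase and the inequalities still hold.

Thus some minimizer uses a set $S$ that differs in at most three arms from an initial segment of its block, ordered by $\btheta$. There are $O(M^4)$ such splits and $O(M^2)$ foreign pairs. For each choice, minimize the cost subject to
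\[
\lambda_{m'}-\lambda_m\ge|\lambda_a-\lambda_b|\qquad\text{for all }m\in S,\ m'\in S'.
\]
The feasible set is a rational polyhedron contained in $\cA$. A convex quadratic program with rational data can be solved exactly in polynomial time \cite{kozlov}. Return the best solution found.

Now let $d$ be arbitrary. Some arm of the minimizer moves by at least $\Delta/4$, so $\|\blambda-\btheta\|_{\bw}\ge\frac\Delta4\sqrt{\epsilon/M}$. Since $\psi(\bw,\btheta)\le\Delta^2$, no arm moves by more than $\Delta\sqrt{2M/\epsilon}$. Take a rational grid in $\mathbb R^d$ with rounding error at most $\omega=\frac{\epsilon\Delta}{60}\sqrt{\epsilon/M}$, and round all arms except $b$ to it. The width of the split drops by at most $2\omega$. Move $b$ by $4\omega$ toward the rounded $a$, stopping at $a$ if it is reached, and then round $b$. The distance between $a$ and $b$ is now zero or has dropped by at least $2\omega$.

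We have found a grid configuration in $\cA$ within $5\omega$ of $\blambda$ in every arm. Its cost is at most $(1+\epsilon/3)^2\psi(\bw,\btheta)\le(1+\epsilon)\psi(\bw,\btheta)$. It therefore suffices to minimize the cost over grid configurations in a box whose grid points have polynomial bit length. Membership in $\cA$ can be checked in polynomial time with minimum spanning trees and squared distances. So an $\NP$ oracle finds a best grid configuration by binary search.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:opt}}
\begin{proof}
Lemmas~\ref{lem:ascent} and \ref{lem:inner} give a $1$-planner for every $d$, with exhaustive search in place of the oracle. They give an efficient one for $d=1$. If $\NP=\RP$, the polynomially many oracle queries can be answered with total failure probability at most $p$, at a cost polynomial in $\log(1/p)$. With a time limit to cover failures, this gives an efficient $1$-planner for every $d$. In each case Theorem~\ref{thm:cbc} yields the required algorithm. Conversely, if $d\ge2$ and $\NP\ne\RP$, Theorem~\ref{thm:hard} excludes a polynomial-time $1$-competitive algorithm.
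\end{proof}

\end{document}
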